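# Understanding the Cost of Late Learning Rate Decay: A Sharp Lower Bound for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much training loss must be paid for the generalization benefit of late learning rate decay? We answer this question in the model of Ren, Ma and Ying (2024), where a long plateau of the training loss leads to the minimum norm solution. We prove that progress towards this solution requires an explicit minimum area under the training curve. The bound holds in discrete time for every learning rate schedule, batch rule and label noise. It is proportional to the overparameterization ratio, and its constant is asymptotically exact for Gaussian data. A plateau of height $\ell$ must therefore last $\Omega(\ell^{-1})$ steps, whereas weight decay needs only $O(\ell^{-1/2})$. We then characterize, for an arbitrary smooth network, all the effective dynamics that SGD can have along the minima manifold. They form a single control system whose clock is the area under the training curve, and whose speed limit is given by the numerical range of an explicit matrix.

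## 1 INTRODUCTION

Keeping the learning rate large after the training loss has stabilized often improves generalization. Ren et al. (2024) explain this with the model $y=\|w\|^\gamma w^\top x$, in which $1+\gamma$ represents the depth. They divide training into three phases. Phase I approaches the minima manifold, Phase II drifts along it while the training loss stays on a plateau, and Phase III settles onto it after the decay. Their continuous-time analysis shows that Phase II approaches the minimum norm solution under label noise and a constant learning rate.

This is a result about one way of running Phase II. One might hope that warm-up, cycles, occasional very large steps or better noise would make the plateau both lower and shorter. Two observations limit such improvements:

- A gradient step is normal to the set of parameters with the current training predictions. Its length is therefore controlled by the residuals at its two endpoints, whichever learning rate produced it.
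- Progress along the minima manifold is quadratic in these residuals, as is the training loss.

Thus the natural measure of cost is the *area under the training curve*, $\mathcal A=\sum_t\hat{\mathcal L}(w_t)$. In this work, we determine how much area is needed.

### 1.1 Contribution

- For the model of Ren et al., we prove a non-asymptotic lower bound on $\mathcal A$ that holds along every trajectory of SGD, with no assumption on the learning rates. A version with a smaller constant also allows arbitrary loss spikes (Theorem 3.1).
- For every smooth network, we give a necessary and sufficient condition for a curve on the minima manifold to be a possible Phase II, with or without momentum (Theorem 3.3). We also prove that changing the features of a wide network costs an area proportional to its width (Proposition 3.5).
- We show that the constant in Theorem 3.1 is asymptotically exact, that momentum $\mu$ reduces the low-loss cost by exactly the factor $(1-\mu)/(1+\mu)$, and that weight decay is quadratically faster than every schedule (Theorem 3.6).

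### 1.2 Related Works

**Drift along the Minima Manifold.** Effective dynamics are known for label noise (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), for label noise with momentum (Cowsik et al., 2022), and at the edge of stability (Arora et al., 2022; Ma et al., 2022; Cohen et al., 2025). MacDonald et al. (2025) show that large-step gradient descent decreases the sharpness at a rate proportional to the squared oscillation amplitude; see also MacDonald and Vidal (2026). Caporali et al. (2026) design step sizes that produce such a drift. The quadratic size of the drift is thus well known for particular algorithms. We ask for the best possible drift over all schedules and noises. To our knowledge, no sharp bound of this kind was known.

**Cumulative Loss and Conservation Laws.** The closest results concern diagonal linear networks. There, Pesme et al. (2021) relate the implicit bias to an integral of the loss, and Even et al. (2023) and Sanyal et al. (2026) relate it to accumulated discretization errors. These quantities are weighted by the learning rates, so they do not directly limit what a more aggressive schedule can do. Our bounds contain no learning rate.

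We use the known facts that finite steps break the conservation laws of gradient flow (Kunin et al., 2021) and that Lie brackets govern these laws (Marcotte et al., 2023). We also borrow the idea of tracking the endpoint of the flow along a discrete trajectory (Kreisler et al., 2023). Yi and You (2026) study which points arbitrary gradient steps can reach, whereas we study the loss paid on the way. Moving along Lie brackets with sinusoidal inputs is classical in control theory (Murray and Sastry, 1993).

**Momentum and Weight Decay.** The factor $(1+\mu)/(1-\mu)$ appears in the small-step analysis of Ghosh et al. (2023). We show that it also governs the optimum over all schedules. Norm minimization along the manifold under weight decay is analyzed by Boursier et al. (2025), and we use a discrete version of it for comparison.

## 2 MOTIVATING OBSERVATIONS

This section is heuristic, and no proof depends on it.

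### 2.1 Observations from the Effective Dynamics

Consider Phase II of Ren et al. with learning rate $\eta$ and noise level $\sigma$. The drift per step along the minima manifold $\mathcal M$ and the mean training loss are
$$
-\frac{\eta^2\sigma^2}{4}\nabla_{\mathcal M}\operatorname{tr}\nabla^2\hat{\mathcal L}
\qquad\text{and}\qquad
\frac{\eta\sigma^2}{4}\operatorname{tr}\nabla^2\hat{\mathcal L}.
$$
Their ratio does not depend on $\sigma$. More noise shortens the plateau and raises it in the same proportion. The ratio does grow with $\eta$, and a schedule may exceed the stability threshold by a large factor on individual steps. It is therefore not evident that the area has a positive minimum.

### 2.2 Intuitive Cause of the Lower Bound

Suppose that a step starts and ends at distance $O(\epsilon)$ from $\mathcal M$. It is almost normal to $\mathcal M$, so its length is $O(\epsilon)$. Its direction is tilted from the normal by $O(\epsilon)$. It therefore moves by $O(\epsilon^2)$ along $\mathcal M$, which is the order of the training loss. The learning rate plays no part in this argument.

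## 3 THE COST OF PHASE II

### 3.1 Model Settings

Let $r:\mathbb R^d\to\mathbb R^n$ map the parameter to the residuals on the $n$ training samples, and let $J$ be its Jacobian. The training loss is $\hat{\mathcal L}=\|r\|^2/(2n)$, always computed with the clean labels. The minima manifold is $\mathcal M=\{w:r(w)=0,\ \operatorname{rank}J(w)=n\}$.

**Definition 3.1.** A *run with momentum* $\mu\in[0,1)$ is a sequence $w_0,\dots,w_T$ such that
$$
w_{t+1}=w_t+\mu(w_t-w_{t-1})+J(w_t)^\top v_t,\qquad w_{-1}=w_0,
\tag{3.1}
$$
for arbitrary $v_t\in\mathbb R^n$. Its *area* is $\mathcal A=\sum_{t=0}^T\hat{\mathcal L}(w_t)$. Unless momentum is mentioned, $\mu=0$.

The *reparametrization model* of Ren et al. is
$$
r(w)=X^\top\alpha-y,\qquad \alpha=\|w\|^\gamma w,\qquad y=X^\top\alpha^*\ne0 .
$$
Here $\gamma>0$, and $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ has rank $n<d$. We write $L=1+\gamma$, and $g_1\le\dots\le g_n$ for the eigenvalues of $G=X^\top X$. Let $P$ be the projection onto the column space of $X$, and let $P^\perp=I-P$. The minimum norm predictor is $\alpha^\dagger=P\alpha^*$. Set
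$$
a=\|\alpha^\dagger\|,\qquad \ell_0=\frac{g_1a^2}{2n},\qquad\text{so that}\qquad \frac{g_1}{g_n}\hat{\mathcal L}(0)\le\ell_0\le\hat{\mathcal L}(0).
$$

For standard Gaussian data with $n\ge2$, $d\to\infty$ and $n/d\to c\in[0,1)$, we have
$$
g_1/d,\ g_2/d\ \to\ (1-\sqrt c)^2\quad\text{in probability}.
\tag{3.2}
$$
For $c>0$, this follows from the Marchenko–Pastur law and Bai and Yin (1993). For $c=0$, it follows from $\|G/d-I\|\to0$.

### 3.2 Motivation

Every realization of SGD is a run. The learning rates, batches and label perturbations may be random or adaptive, and may even depend on the test data. Gradient norm clipping and Gauss–Newton steps are also covered.

To measure progress, we ask where Phase III would end if the decay happened now. Define $\mathcal E(w)\ge0$ by
$$
\mathcal E\,(a^2+\mathcal E)^{1/L^2-1}=q(w):=\|w\|^{-2\gamma/L}\,\|P^\perp w\|^2,
\tag{3.3}
$$
with $q(0)=0$. The left side increases strictly from $0$ to $\infty$, so $\mathcal E$ is well defined and continuous. By Lemma A.1, whenever $\hat{\mathcal L}(w)<\hat{\mathcal L}(0)$, gradient flow from $w$ converges to an interpolating predictor $\alpha_\infty$ with
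$$
\|\alpha_\infty-\alpha^\dagger\|^2=\mathcal E(w).
$$

The testing loss is $\frac12\|\alpha-\alpha^*\|^2$. The two teachers $\alpha^\dagger\pm P^\perp\alpha^*$ generate the same labels. Averaged over them, the testing loss of $\alpha_\infty$ exceeds that of $\alpha^\dagger$ by exactly $\mathcal E(w)/2$. The benefit of late decay is thus the decrease of $\mathcal E_t:=\mathcal E(w_t)$.

### 3.3 Main Results

#### 3.3.1 The Lower Bound

For $E,E'>0$, define
$$
\mathcal A_*(E,E')=\frac{L\,\ell_0}{4\gamma}\log\frac{E}{E'}+\frac{g_1}{8\gamma L\,n}\,(E-E').
\tag{3.4}
$$

**Theorem 3.1.** *Consider any run in the reparametrization model with $\mathcal E_0>0$.*

*(a) If $\hat{\mathcal L}(w_t)\le\delta^2\ell_0$ for all $t$, where $0\le\delta<1/6$, then $\mathcal E_T>0$ and*
$$
\mathcal A\ \ge\ (1-6\delta)\,\mathcal A_*(\mathcal E_0,\mathcal E_T).
$$

*(b) With no assumption on the losses,*
$$
\mathcal A\ \ge\ \frac{g_1}{4000\,L^3\,n}\,(\mathcal E_0-\mathcal E_T).
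$$

For Gaussian data with $d\gg n$, we have $g_1/n\approx d/n$. Each unit of testing loss removed in Phase II then costs at least about $d/(4\gamma Ln)$ units of area.

**Remark 3.2.**

- *Plateau length.* A plateau of height at most $\ell=\delta^2\ell_0$ satisfies $T+1\ge(1-6\delta)\mathcal A_*/\ell$. In particular, no schedule converges faster than exponentially on such a plateau.
- *Small batches.* If every per-sample loss $r_i^2/2$ stays below this $\ell$, the same bound holds for the number of *epochs*, whatever the batch sizes are.
- *Loss spikes.* The logarithmic term requires some bound on the loss, because a single large step can reach $\mathcal E=0$. By (b), spikes cannot avoid the factor $g_1/n$.

The main step of the proof is an exact inequality: a step of any size that turns $w$ by an angle $\theta<\pi/2$ multiplies $q$ by at least $(\cos\theta)^{2\gamma/L}$. We then bound $\theta$ by the change of the residual. The proofs of the theorem and the remark are in Appendix A.

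#### 3.3.2 General Networks

Now let $r$ be any map that is smooth near $\mathcal M$. We use the area $s_t=\sum_{j<t}\hat{\mathcal L}(w_j)$ as the clock.

**Definition 3.2.** A continuous curve $p:[0,A]\to\mathcal M$ is an *effective trajectory with momentum $\mu$* if there is a sequence of runs with momentum $\mu$ along which
$$
\mathcal A\to A\qquad\text{and}\qquad\max_t\|w_t-p(\min\{s_t,A\})\|\to0 .
$$

Write $K=JJ^\top$, $J^+=J^\top K^{-1}$ and $\Pi=I-J^+J$. On $\mathcal M$, the matrix $\Pi$ projects onto the tangent space. For $p\in\mathcal M$ and $\xi,\zeta\in\mathbb R^n$, define
$$
B_p(\xi,\zeta)=\Pi\sum_{i=1}^n(K^{-1}\xi)_i\,\nabla^2r_i\,J^+\zeta ,
$$
with all matrices evaluated at $p$. Extend it linearly to $n\times n$ matrices by $B_p[\xi\zeta^\top]=B_p(\xi,\zeta)$. For any square matrix $Z$, put $Z^{(\mu)}=(Z+\mu Z^\top)/(1-\mu)$. Finally, define the compact convex set
$$
\mathcal Z=\operatorname{conv}\big\{\operatorname{Re}\big((e^{\mathrm i\theta}-1)zz^*\big):\ \theta\in\mathbb R,\ z\in\mathbb C^n,\ \|z\|=1\big\},
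$$
which does not depend on the network.

**Theorem 3.3.** *Fix $\mu\in[0,1)$.*

*(a) A curve in $\mathcal M$ is an effective trajectory with momentum $\mu$ if and only if it is Lipschitz and*
$$
\dot p(s)\in\mathcal V_\mu(p(s)):=\big\{2n\,B_{p(s)}[Z^{(\mu)}]:Z\in\mathcal Z\big\}\quad\text{for almost every }s.
\tag{3.5}
$$

*(b) Consider a sequence of runs with momentum $\mu$ and bounded areas. Suppose that their step lengths and their distances to a compact subset of $\mathcal M$ tend to zero uniformly. Then a subsequence converges to an effective trajectory.*

*(c) Let $\phi$ be a smooth function, such as the testing loss. Let $N$ be the matrix with $\xi^\top N\zeta=\langle\nabla\phi(p),B_p(\xi,\zeta)\rangle$. The fastest possible decrease of $\phi$ per unit area at $p$ is*
$$
\max_{V\in\mathcal V_\mu(p)}\langle-\nabla\phi,V\rangle
=2n\max_{z\in\mathbb C^n,\ \|z\|=1}\Big(|z^*N^{(\mu)}z|+\operatorname{Re}z^*N^{(\mu)}z\Big).
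\tag{3.6}
$$

The angle $\theta$ in $\mathcal Z$ is the frequency at which the residual oscillates. Necessity in (a) follows from a Fourier decomposition of the residual sequence, and sufficiency from designed label perturbations. The proof is in Appendix B.

**Remark 3.4.** Let $K_i$ be the $i$-th column of $K$. Direct differentiation gives
$$
B_p(\xi,\xi)=-\tfrac12\nabla_{\mathcal M}\big(\xi^\top K^{-1}\xi\big),\qquad
B_p(K_i,K_j)-B_p(K_j,K_i)=\Pi\big(\nabla^2r_i\nabla r_j-\nabla^2r_j\nabla r_i\big).
\tag{3.7}
$$
Hence Phase II has exactly two mechanisms. The symmetric part of $B_p$ is a gradient of flatness. The antisymmetric part consists of Lie brackets of per-sample gradients, and it acts when the residual rotates.

The second mechanism can act alone. Take $r=(w_1\cos w_3+w_2\sin w_3,\ w_2\cos w_3-w_1\sin w_3)$. The training loss is $(w_1^2+w_2^2)/4$, so all minima are equally flat. Yet $B_p(\xi,\zeta)=(0,0,\xi_1\zeta_2-\xi_2\zeta_1)$, and (3.6) allows motion along $\mathcal M$ at speed $4$.

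General networks also obey a cruder bound that requires no limit.

**Proposition 3.5.** *Let $J$ be $\Lambda$-Lipschitz in operator norm, and let $\varsigma>0$ be the smallest of the $n$ singular values of $J(w_0)$. If a run has steps of length at most $\varsigma/(4\Lambda)$ and achieves $\|J(w_T)-J(w_0)\|\ge\varsigma/4$, then*
$$
\mathcal A\ge\frac{\varsigma^4}{1152\,n\Lambda^2}.
$$

For example, take a network $M^{-1/2}\sum_{j=1}^M\pm\varphi(w_j^\top x)$ with fixed signs, $|\varphi''|\le1$ and $\|x_i\|\le1$. Each $\nabla^2r_i$ is block diagonal with norm at most $M^{-1/2}$, so we may take $\Lambda=\sqrt{n/M}$. The bound becomes $(\varsigma^2/n)^2M/1152$. It is linear in the width, whether the area comes from a plateau or from a catapult (Lewkowycz et al., 2020).

#### 3.3.3 Sharpness

**Theorem 3.6.** *In the reparametrization model, fix $p_0\in\mathcal M$ and $0<E_1<E_0=\mathcal E(p_0)$.*

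*(a) Suppose that $n\ge2$, that the $g_i$ are distinct, that $y$ is orthogonal to no eigenvector of $G$, and that $g_2<Lg_1$. For every $\nu$ outside a hyperplane, there are positive learning rates for which full-batch gradient descent from $p_0+\epsilon\nu$ satisfies, as $\epsilon\to0$,*
$$
\max_t\hat{\mathcal L}(w_t)=O(\epsilon^2),\quad T=O(\epsilon^{-2}),\quad \mathcal E_T\to E_1,\quad
\limsup\mathcal A\le\frac{\gamma g_2^2}{g_1(Lg_1-g_2)}\,\mathcal A_*(E_0,E_1).
$$

*(b) A curve $p(s)$ is an effective trajectory without momentum if and only if $p\big(\frac{1+\mu}{1-\mu}s\big)$ is one with momentum $\mu$.*

*(c) There are $\eta,C>0$ such that, for all small $\omega>0$, the iteration $w_{t+1}=(1-\omega)w_t-\eta\nabla\hat{\mathcal L}(w_t)$ from $p_0$ reaches $\mathcal E\le E_1$ within $C/\omega$ steps. Its training loss stays below $C\omega^2$ until then.*

For Gaussian data in the regime (3.2) and fixed $\gamma$, the assumptions of (a) hold with probability tending to one. The factor in front of $\mathcal A_*$ also tends to $1$. Thus the constant in Theorem 3.1(a) cannot be improved.

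At a fixed plateau height $\ell\to0$, the best schedule takes $\Theta(\ell^{-1})$ steps. Weight decay takes $O(\ell^{-1/2})$ steps, and its area tends to zero. The proof is in Appendix C.

## 4 DISCUSSIONS

The benefit of late learning rate decay is paid for with training loss. In the model of Ren et al., a schedule can trade the height of the plateau against its length, but it cannot reduce their product below the bound of Theorem 3.1. In a general smooth network, the corresponding limit is (3.6).

Our results have limitations. Theorems 3.3 and 3.6 take the low-loss limit with the data and the momentum fixed. The schedule in Theorem 3.6(a) uses the Hessian spectrum and serves only to certify the constant. We do not claim that the dependence on $L$ in Theorem 3.1(b) is optimal. Coordinate-wise methods such as Adam fall outside (3.1), and their cost remains to be determined.

## References

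- Arora, S., Li, Z., and Panigrahi, A. (2022). Understanding gradient descent on the edge of stability in deep learning. *ICML*.
- Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*.
- Blanc, G., Gupta, N., Valiant, G., and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Boursier, E., Pesme, S., and Dragomir, R.-A. (2025). A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. arXiv:2505.20172.
- Caporali, F., Altschuler, J. M., and Hanin, B. (2026). A new algorithmic approach for finding flat minima: Critically damped Polyak stepsizes. arXiv:2611.26475.
- Cohen, J., Damian, A., Talwalkar, A., Kolter, J. Z., and Lee, J. D. (2025). Understanding optimization in deep learning with central flows. *ICLR*.
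- Cowsik, A., Can, T., and Glorioso, P. (2022). Flatter, faster: Scaling momentum for optimal speedup of SGD. arXiv:2210.16400.
- Damian, A., Ma, T., and Lee, J. D. (2021). Label noise SGD provably prefers flat global minimizers. *NeurIPS*.
- Even, M., Pesme, S., Gunasekar, S., and Flammarion, N. (2023). (S)GD over diagonal linear networks: Implicit bias, large stepsizes and edge of stability. *NeurIPS*.
- Filippov, A. F. (1962). On certain questions in the theory of optimal control. *SIAM Journal on Control*.
- Ghosh, A., Lyu, H., Zhang, X., and Wang, R. (2023). Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*.
- Kreisler, I., Nacson, M. S., Soudry, D., and Carmon, Y. (2023). Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*.
- Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
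- Lewkowycz, A., Bahri, Y., Dyer, E., Sohl-Dickstein, J., and Gur-Ari, G. (2020). The large learning rate phase of deep learning: The catapult mechanism. arXiv:2003.02218.
- Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Ma, C., Kunin, D., Wu, L., and Ying, L. (2022). Beyond the quadratic approximation: The multiscale structure of neural network loss landscapes. arXiv:2204.11326.
- MacDonald, L. E., Min, H., Palma, L., Tarmoun, S., Xu, Z., and Vidal, R. (2025). Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506.
- MacDonald, L. E. and Vidal, R. (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
- Marcotte, S., Gribonval, R., and Peyré, G. (2023). Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*.
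- Murray, R. M. and Sastry, S. S. (1993). Nonholonomic motion planning: Steering using sinusoids. *IEEE Transactions on Automatic Control*.
- Pesme, S., Pillaud-Vivien, L., and Flammarion, N. (2021). Implicit bias of SGD for diagonal linear networks: A provable benefit of stochasticity. *NeurIPS*.
- Ren, Y., Ma, C., and Ying, L. (2024). Understanding the generalization benefits of late learning rate decay. *AISTATS*. arXiv:2401.11600.
- Sanyal, A., Jacobs, T., and Burkholz, R. (2026). Mind the drift: Diagonal linear networks under large learning rates. arXiv:2610.06120.
- Yi, J. and You, L. (2026). Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272.

## A MISSING PROOFS FOR THE LOWER BOUND

Write $\bar w=w/\|w\|$, $\beta=P\alpha$ and $e=\beta-\alpha^\dagger$. Since $r=X^\top e$ and $e$ lies in the column space of $X$,
$$
\|e\|^2\le 2n\hat{\mathcal L}/g_1 .
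\tag{A.1}
$$
We have $J^\top=\|w\|^\gamma(I+\gamma\bar w\bar w^\top)X$. Hence every step from $w\ne0$ has the form
$$
w'=w+u+\gamma\langle\bar w,u\rangle\bar w,\qquad Pu=u .
\tag{A.2}
$$
Primes denote quantities at $w'$. We also write $S=a^2+\mathcal E(w)$ and
$$
\Phi(E)=a^2\log E+\frac{E}{L^2},\qquad\text{so that}\qquad
\mathcal A_*(E,E')=\frac{Lg_1}{8\gamma n}\big(\Phi(E)-\Phi(E')\big).
$$

**Lemma A.1.** *The map $\Psi(w)=\|w\|^{-\gamma/L}P^\perp w$ satisfies $D\Psi\,J^\top=0$ for $w\neq0$. If $\hat{\mathcal L}(w)<\hat{\mathcal L}(0)$, then gradient flow from $w$ converges to a point of $\mathcal M$ with $\|\alpha_\infty-\alpha^\dagger\|^2=\mathcal E(w)$.*

*Proof.* Put $h=\langle\bar w,u\rangle/\|w\|$. In the direction $u+\gamma\langle\bar w,u\rangle\bar w$, the derivative of $\log\|w\|$ is $Lh$, and that of $P^\perp w$ is $\gamma hP^\perp w$. So the derivative of $\Psi$ vanishes. In particular, the flow conserves $q=\|\Psi\|^2$ and $\mathcal E$.

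The loss decreases along the flow, so $\|w\|$ stays bounded away from zero. Since $K\succeq\|w\|^{2\gamma}g_1I$, there is $c>0$ with $\|\nabla\hat{\mathcal L}\|\ge c\hat{\mathcal L}^{1/2}$ along the flow. Thus the loss tends to zero. Moreover $\frac{d}{dt}\hat{\mathcal L}^{1/2}\le-\frac c2\|\dot w\|$, so the flow has finite length and converges.

In terms of $R=\|\alpha\|^2$, equation (3.3) reads
$$
S^{1/L^2}\Big(1-\frac{a^2}{S}\Big)=q=R^{1/L^2}\Big(1-\frac{\|\beta\|^2}{R}\Big).
\tag{A.3}
$$
On $\mathcal M$ we have $\beta=\alpha^\dagger$. Hence $S=R$ and $\mathcal E=\|\alpha-\alpha^\dagger\|^2$ there. ∎

**Lemma A.2.** *If $q(w)>0$, then $\|\alpha\|^2\ge S\min\{1,\|\beta\|^2/a^2\}$ and $\|\alpha\|^2\ge S-L^2a^2$.*

*Proof.* If $R<S$, then (A.3) gives $\|\beta\|^2/R<a^2/S$, which proves the first bound. Equation (A.3) also gives $R\ge S(1-a^2/S)^{L^2}$. Bernoulli's inequality yields the second bound. ∎

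**Lemma A.3.** *Consider a step (A.2) with $q(w)>0$. Then $w'\ne0$. Let $\theta$ be the angle between $w$ and $w'$, and let $D=\|\beta'-\beta\|$.*

1. *$\min\{\|\alpha\|,\|\alpha'\|\}\sin\theta\le D$.*
2. *If $\theta<\pi/2$, then $q'\ge q\,(\cos\theta)^{2\gamma/L}$.*
3. *If $\langle\beta,\beta'\rangle>0$, then $\theta<\pi/2$ and $\|\alpha'\|\ge\|\alpha\|\min\{1,\langle\beta,\beta'\rangle/\|\beta\|^2\}$.*
4. *If $\|\beta\|^2\le\|\alpha\|^2/(5L^3)$ and $D<\|\alpha\|/(2L)$, then $\theta<\pi/2$ and $\|\alpha'\|^2\ge\frac34\|\alpha\|^2$.*

*Proof.* All statements are invariant under a common scaling of $w$ and $w'$, so assume $\|w\|=1$. Put
$$
h=\langle w,u\rangle,\qquad z=\|u-hw\|,\qquad x=1+Lh,\qquad \rho=\|w'\|,\qquad c=\|\beta\|<1 .
$$
Then $w'=xw+(u-hw)$ is an orthogonal decomposition. Since $P^\perp w\ne0$, the equality $z=0$ forces $u=0$. Hence $w'\neq0$, and
$$
x=\rho\cos\theta,\qquad z=\rho\sin\theta,\qquad \|\alpha'\|=\rho^L,\qquad
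P^\perp w'=mP^\perp w\ \text{ with }\ m=1+\gamma h=\frac{1+\gamma x}{L}.
$$

(1) Since $Pu=u$,
$$
\langle\beta'-\beta,u\rangle=\rho^\gamma\langle w',u\rangle-h,
\qquad\text{and}\qquad
\langle w',u\rangle-h=\|u\|^2+\gamma h^2\ge\|u\|^2 .
$$
If $\rho\le1$, then $h\le0$, so $\langle\beta'-\beta,u\rangle\ge\rho^\gamma\|u\|^2$. If $\rho>1$, then $\langle w',u\rangle=xh+z^2\ge(\rho^2-x)/L\ge0$, so $\langle\beta'-\beta,u\rangle\ge\|u\|^2$. By Cauchy–Schwarz,
$$
D\ge\min\{1,\rho^\gamma\}\,\|u\| .
\tag{A.4}
$$
The claim follows from $\|u\|\ge z=\rho\sin\theta$.

(2) For $x>0$, the weighted AM–GM inequality gives $m\ge x^{\gamma/L}$. Therefore
$$
q'/q=m^2\rho^{-2\gamma/L}\ge(x/\rho)^{2\gamma/L}.
$$

(3) Let $k=\langle Pw,Pw'\rangle=\rho^{-\gamma}\langle\beta,\beta'\rangle>0$. Then $x=k+m(1-c^2)$. Substituting for $m$ gives $x(1+\gamma c^2)=Lk+1-c^2>0$, so $\theta<\pi/2$. If $\rho<1$, then $x<1$ and $m\ge x$. Hence $k\le xc^2\le\rho c^2$, which says $\langle\beta,\beta'\rangle\le\rho^Lc^2$.

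(4) From $|h|\le c\|u\|$ we get $h^2\le z^2c^2/(1-c^2)\le z^2/(4L^3)$. Thus
$$
1=x-Lh\le|x|+\frac{z}{2\sqrt L}\le\rho\Big(1+\frac1{4L}\Big)^{1/2}.
$$
It follows that $\rho^{2L}\ge e^{-1/4}>3/4$. Now (A.4) gives $\|u\|\le2D<1/L$, so $x\ge1-L\|u\|>0$. ∎

**Lemma A.4.** *In the setting of Lemma A.3, suppose that $\theta<\pi/2$ and $\min\{\|\alpha\|^2,\|\alpha'\|^2\}-D^2\ge\kappa S$ for some $\kappa>0$. Then $\mathcal E'>0$ and*
$$
\Phi(\mathcal E)-\Phi(\mathcal E')\le\frac{\gamma}{L\kappa}D^2 .
$$

*Proof.* Lemma A.3(2) gives $\mathcal E'>0$, and we may assume $\mathcal E'<\mathcal E$. Lemma A.3(1) gives $\tan^2\theta\le D^2/(\kappa S)$. Differentiating (3.3) gives $d\Phi=(a^2+E)\,d\log q$. Therefore
$$
\Phi(\mathcal E)-\Phi(\mathcal E')\le S\log\frac q{q'}\le\frac{\gamma S}{L}\log(1+\tan^2\theta)\le\frac{\gamma}{L\kappa}D^2 .\qquad∎
$$

**Proof of Theorem 3.1(a).** Consider a step with $\mathcal E>0$. By (A.1), we have $\|e\|,\|e'\|\le\delta a$. Hence $\|\beta\|\ge(1-\delta)a$, $D\le2\delta a$, and
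$$
\frac{\langle\beta,\beta'\rangle}{\|\beta\|^2}\ge1-\frac{D}{\|\beta\|}\ge\frac{1-3\delta}{1-\delta}>0 .
$$
Lemmas A.2 and A.3(3) give $\theta<\pi/2$ and $\min\{\|\alpha\|,\|\alpha'\|\}\ge(1-3\delta)\sqrt S$. We have $D^2\le4\delta^2S$ and $(1-3\delta)^2-4\delta^2\ge1-6\delta$. So Lemma A.4 applies with $\kappa=1-6\delta$, and by induction it applies at every step. Summing over the run and using
$$
\sum_{t<T}D_t^2\le4\sum_{t\le T}\|e_t\|^2\le\frac{8n\mathcal A}{g_1}
$$
proves the claim. ∎

**Proof of Theorem 3.1(b).** Let $b=\max\{\|e\|,\|e'\|\}$. We show that every step satisfies
$$
\mathcal E-\mathcal E'\le1000L^3b^2 .
$$
This suffices, because $\sum_tb_t^2\le4n\mathcal A/g_1$ by (A.1).

We may assume $\mathcal E>\mathcal E'$ and $S>1000L^3b^2$. We claim that Lemma A.4 applies with $\kappa=1/2$. If $b\le a/12$, this follows from the proof of (a) with $\delta=1/12$.

If $b>a/12$, then $\|\beta\|\le13b$ and $D\le2b$. Lemma A.2 gives
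$$
\|\alpha\|^2\ge S-144L^2b^2\ge0.85\,S\ge850L^3b^2 .
$$
Hence both assumptions of Lemma A.3(4) hold, and
$$
\min\{\|\alpha\|^2,\|\alpha'\|^2\}-D^2\ge(0.75\cdot0.85-0.004)S\ge S/2 .
$$
In both cases, $\mathcal E-\mathcal E'\le L^2\big(\Phi(\mathcal E)-\Phi(\mathcal E')\big)\le2\gamma LD^2\le8L^2b^2$. ∎

**Proof of Remark 3.2.** The first item follows from $\mathcal A\le(T+1)\ell$.

For the second, suppose that a step uses the batch $I$. Then $u$ lies in the span of $\{x_i:i\in I\}$. Let $P_I$ be the projection onto this span. The Cauchy–Schwarz step in (A.4) then works with $D_I=\|P_I(\beta'-\beta)\|\le D$ in place of $D$, and so does Lemma A.4. The Gram matrix of the batch has smallest eigenvalue at least $g_1$, so
$$
g_1D_I^2\le\sum_{i\in I}(r_i'-r_i)^2\le8\ell|I| .
$$
Summing gives $\sum_t|I_t|/n\ge(1-6\delta)\mathcal A_*/\ell$.

For the third, take any $w$ with $\langle w,Xr(w)\rangle>0$. Gradient descent has $u=-\eta\|w\|^\gamma Xr/n$. For one positive value of $\eta$ we have $\gamma\langle\bar w,u\rangle=-\|w\|$, and then (A.2) gives $P^\perp w'=0$. ∎

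## B MISSING PROOFS FOR GENERAL NETWORKS

### B.1 Proof of Theorem 3.3

Fix a compact set $\mathcal C\subset\mathcal M$. Let $\Gamma$ be the nearest point projection onto $\mathcal M$. It is smooth near $\mathcal C$, and $D\Gamma=\Pi$ on $\mathcal M$. Implied constants may depend on $r$, $\mathcal C$ and $\mu$. Throughout, $\epsilon$ is sufficiently small.

**Lemma B.1.** *Let $w,w'$ be within distance $\epsilon$ of each other and of $\mathcal C$, with residuals $r,r'$. Put $p=\Gamma(w)$, $b=\|r\|+\|r'\|$ and $\tau=\Pi(w)(w'-w)$. Then*
$$
\Gamma(w')-p=\tau+B_p(r'-r,r)+O\big(\epsilon(b^2+\|\tau\|)\big).
$$

*Proof.* Note that $b=O(\epsilon)$. Write $w'-w=\tau+J(w)^\top v$. Taylor's formula gives $r'-r=K(w)v+O(\epsilon(\|v\|+\|\tau\|))$. Hence
$$
v=K(p)^{-1}(r'-r)+O\big(\epsilon(b+\|\tau\|)\big).
$$
The vector $w-p$ is normal to $\mathcal M$ at $p$, so in the same way $w-p=J^+(p)r+O(\epsilon b)$. Therefore
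$$
\tau':=\Pi(p)(w'-p)=\Pi(p)\tau+\Pi(p)\big(J(w)-J(p)\big)^\top v
=\tau+B_p(r'-r,r)+O\big(\epsilon(b^2+\|\tau\|)\big).
$$
The point $w'-\tau'$ lies on the normal space through $p$, so it projects to $p$. Since $D\Gamma=\Pi(p)+O(\epsilon)$ between this point and $w'$, we get $\Gamma(w')=p+\tau'+O(\epsilon\|\tau'\|)$. ∎

**Lemma B.2.** *Consider a run with momentum $\mu$ that stays within $\epsilon$ of $\mathcal C$ and has steps of length at most $\epsilon$. Write $p_t=\Gamma(w_t)$ and $r_t=r(w_t)$. Then $\|p_{t+1}-p_t\|=O(\epsilon^2)$. For $j<k$, put $\sigma=s_k-s_j$ and $Y=\sum_{t=j}^{k-1}(r_{t+1}-r_t)r_t^\top$. Then $\|p_k-p_j\|=O(\sigma+\epsilon^2)$, and*
$$
p_k-p_j=B_{p_j}[Y^{(\mu)}]+O(\sigma^2+\epsilon^2).
\tag{B.1}
$$

*Proof.* Let $d_t=p_{t+1}-p_t$, with $d_{-1}=0$, and let $b_t=\|r_{t-1}\|+\|r_t\|+\|r_{t+1}\|$. Apply Lemma B.1 to the two pairs $(w_t,w_{t\pm1})$, and call the tangential parts $\tau_\pm$. The backward pair gives $\|\tau_-\|=O(\|d_{t-1}\|+b_t^2)$, and (3.1) gives $\tau_+=-\mu\tau_-$. Adding $\mu$ times the backward expansion to the forward one yields
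$$
d_t-\mu d_{t-1}=B_{p_t}(r_{t+1}-r_t,r_t)+\mu B_{p_t}(r_{t-1}-r_t,r_t)+O\big(\epsilon(b_t^2+\|d_{t-1}\|)\big).
\tag{B.2}
$$
In particular, $\|d_t\|\le\frac{1+\mu}2\|d_{t-1}\|+O(b_t^2)$. We have $b_t=O(\epsilon)$ and $\sum_{t=j}^{k-1}b_t^2=O(\sigma+\epsilon^2)$. It follows that $\|d_t\|=O(\epsilon^2)$ and $\sum_{t=j}^{k-1}\|d_t\|=O(\sigma+\epsilon^2)$.

Now sum (B.2) over $j\le t<k$. The left side is $(1-\mu)(p_k-p_j)+O(\epsilon^2)$. Replacing $B_{p_t}$ by $B_{p_j}$ costs $O((\sigma+\epsilon^2)^2)$, and the remainders add up to $O(\epsilon\sigma+\epsilon^3)$. Finally,
$$
\sum_{t=j}^{k-1}(r_{t-1}-r_t)r_t^\top=Y^\top+O(\epsilon^2).
$$
This proves (B.1). ∎

**Lemma B.3.** *In the notation of Lemma B.2, $Y-r_kr_{k-1}^\top\in2n\sigma\mathcal Z$.*

*Proof.* Let $\hat r(\theta)=\sum_{t=j}^{k-1}r_te^{-\mathrm it\theta}$. Parseval's identity gives
$$
Y-r_kr_{k-1}^\top=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big((e^{\mathrm i\theta}-1)\hat r\hat r^*\big)\,d\theta,
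\qquad
\frac1{2\pi}\int_0^{2\pi}\|\hat r\|^2\,d\theta=2n\sigma .
$$
The claim follows because $\mathcal Z$ is compact and convex. ∎

**Necessity in (a).** Take runs as in Definition 3.2. Their residuals and step lengths tend to zero uniformly. Given $s<s'$, choose indices with $s_j\to s$ and $s_k\to s'$. Passing to the limit in Lemmas B.2 and B.3 shows that $p$ is Lipschitz and
$$
p(s')-p(s)\in(s'-s)\mathcal V_\mu(p(s))+O\big((s'-s)^2\big).
$$
This gives (3.5) at every interior point of differentiability.

**Sufficiency in (a).** Let $p$ satisfy (3.5). We use the selection lemma of Filippov (1962): if $F$ is continuous, $\mathcal Z$ is compact, and a measurable function $V$ satisfies $V(s)\in F(s,\mathcal Z)$ almost everywhere, then $V(s)=F(s,Z(s))$ almost everywhere for a measurable $Z(s)\in\mathcal Z$. It gives
$$
\dot p=2nB_p[Z(s)^{(\mu)}].
\tag{B.3}
$$

*Step 1: reduction to pure frequencies.* Let $\mathcal Z_0$ consist of the generators of $\mathcal Z$ with $\theta\notin\pi\mathbb Z$. Its convex hull is dense in $\mathcal Z$. Take a fine partition of $[0,A]$. On each interval, approximate the mean of $Z$ by a convex combination of elements of $\mathcal Z_0$, and use these elements in turn for the corresponding fractions of the interval. We obtain piecewise constant controls $\tilde Z\in\mathcal Z_0$ for which $\sup_s\|\int_0^s(\tilde Z-Z)\|$ is arbitrarily small.

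Equation (B.3) is linear in $Z$ and smooth in $p$. By integration by parts and Gronwall's inequality, the solutions with controls $\tilde Z$ converge uniformly to $p$. Effective trajectories are closed under uniform limits in $\mathcal M$. Hence we may assume that $Z$ is piecewise constant with values in $\mathcal Z_0$.

*Step 2: construction of the runs.* Let $\mathcal C$ be a compact neighborhood of the curve in $\mathcal M$, and start at $w_0=p(0)$. Suppose that $s_t$ lies in a piece on which $Z=\operatorname{Re}((e^{\mathrm i\theta}-1)zz^*)$. Choose $v_t$ such that
$$
r_{t+1}=\sqrt2\,\epsilon\operatorname{Re}\big(e^{\mathrm i(t+1)\theta}z\big).
\tag{B.4}
$$
Stop when $s_t\ge A$ or when $p_t$ leaves $\mathcal C$.

We check that this is possible with steps of length $O(\epsilon)$. There is $C_0$ such that every point near $\mathcal C$ with $\|r\|\le\sqrt2\epsilon$ lies within $C_0\epsilon$ of its projection. Suppose that all earlier steps have length at most $(2C_0+1)\epsilon$. The map
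$$
v\mapsto r\big(w_t+\mu(w_t-w_{t-1})+J(w_t)^\top v\big)
$$
has value $O(\epsilon)$ and derivative $K(p_t)+O(\epsilon)$ at zero. The inverse function theorem gives a solution $v_t=O(\epsilon)$ of (B.4). Lemma B.2 then gives $\|p_{t+1}-p_t\|=O(\epsilon^2)$. So the new step has length at most $2C_0\epsilon+O(\epsilon^2)$, which closes the induction.

*Step 3: convergence.* Within a piece, apart from its boundary steps, we have for $l\in\{0,1\}$
$$
r_{t+l}r_t^\top=\epsilon^2\operatorname{Re}(e^{\mathrm il\theta}zz^*)+\epsilon^2\operatorname{Re}(e^{\mathrm i(2t+l)\theta}zz^\top).
$$
The last term has partial sums $O(\epsilon^2)$ because $\theta\notin\pi\mathbb Z$. Every window inside a piece therefore has $Y=2n\sigma Z+O(\epsilon^2)$.

Cut each piece into windows with $\sigma\asymp\epsilon$. By (B.1), each window is an Euler step for (B.3), with length $\sigma$ and error $O(\epsilon^2)$. Gronwall's inequality gives $\max_t\|w_t-p(\min\{s_t,A\})\|=O(\epsilon)$. In particular, $p_t$ never leaves $\mathcal C$, and the area tends to $A$.

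**Part (b).** By Lemma B.2, $\|p_k-p_j\|\le C|s_k-s_j|+o(1)$ uniformly along the sequence. Also $\max_t\|w_t-p_t\|\to0$ and $\max_t(s_{t+1}-s_t)\to0$. The Arzelà–Ascoli theorem gives the subsequence.

**Part (c).** For a generator $Z=\operatorname{Re}((e^{\mathrm i\theta}-1)zz^*)$,
$$
\big\langle-\nabla\phi,B_p[Z^{(\mu)}]\big\rangle=-\sum_{j,k}N^{(\mu)}_{jk}Z_{jk}
=\operatorname{Re}\Big((1-e^{\mathrm i\theta})\,\overline{z^*N^{(\mu)}z}\Big).
$$
Maximizing over $\theta$ and then over $z$ gives (3.6). ∎

### B.2 Proof of Proposition 3.5

Put $c=\varsigma/2$. The assumption gives $\|w_T-w_0\|\ge c/(2\Lambda)$. By truncating the run, we may assume that $T$ is the first time this holds. All iterates then lie in the ball of radius $c/\Lambda$ around $w_0$, where $\|J^+\|\le1/c$. The identity
$$
dJ^+=-J^+(dJ)J^++\Pi\,(dJ)^\top K^{-1}
$$
shows that $J^+$ is $2\Lambda/c^2$-Lipschitz on this ball.

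Write $\Delta_t=w_{t+1}-w_t$ and $r_{t+1}-r_t=J_t\Delta_t+\xi_t$. Then $\|\xi_t\|\le\frac\Lambda2\|\Delta_t\|^2\le\frac c4\|\Delta_t\|$. Since $\Delta_t$ lies in the row space of $J_t$,
$$
\Delta_t=J_t^+(r_{t+1}-r_t-\xi_t),\qquad\text{and hence}\qquad\|\Delta_t\|\le\frac{4}{3c}\|r_{t+1}-r_t\| .
$$
With $\Sigma=2n\mathcal A$, this gives $\sum_t\|\Delta_t\|^2\le64\Sigma/(9c^2)$. Summation by parts yields
$$
w_T-w_0=J_T^+r_T-J_0^+r_0-\sum_{t<T}(J_{t+1}^+-J_t^+)r_{t+1}-\sum_{t<T}J_t^+\xi_t .
$$
By Cauchy–Schwarz,
$$
\frac{c}{2\Lambda}\le\frac{\sqrt{2\Sigma}}{c}+\Big(\frac{16}3+\frac{32}9\Big)\frac{\Lambda\Sigma}{c^3}.
$$
Thus $U=\Lambda^2\Sigma/c^4$ satisfies $\frac12\le\sqrt{2U}+9U$, which forces $U>1/36$. This is the claimed bound. ∎

## C MISSING PROOFS FOR SHARPNESS

On $\mathcal M$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H=K/n$. They are the nonzero eigenvalues of the Hessian of $\hat{\mathcal L}$. Let $\psi$ be a unit eigenvector of $H$ for $\lambda_1$. The construction below uses the classical fact that the learning rate $1/\lambda_j$ removes the $j$-th mode of a quadratic loss.

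**Lemma C.1.** *Let $p:[0,A]\to\mathcal M$ solve $\dot p=\nabla_{\mathcal M}(2/\lambda_1)$, with $\lambda_1$ simple along it. Suppose that $\langle J\nu,\psi\rangle\ne0$ at $p(0)$. Then there are positive learning rates for which full-batch gradient descent from $p(0)+\epsilon\nu$ converges to $p$, as $\epsilon\to0$, in the sense of Definition 3.2. Its residuals are $O(\epsilon)$, and $T=O(\epsilon^{-2})$.*

*Proof.* Work in a compact neighborhood of the curve on which $\lambda_1$ is simple. Call a point $w$ near this neighborhood *ready* if
$$
\|r(w)\|\le C_0\epsilon\qquad\text{and}\qquad|\langle r(w),\psi(\Gamma(w))\rangle|\ge\epsilon/C_0 .
$$
Choose $C_0\ge2$ so that the initial point is ready for small $\epsilon$.

Fix an integer $k$. From a ready point $w$, evaluate $H$, $\lambda_j$ and $\psi$ at $\Gamma(w)$, and use the block of learning rates
$$
\frac1{\lambda_2},\ \dots,\ \frac1{\lambda_n},\qquad\frac{1+\epsilon/|c|}{\lambda_1},\qquad
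\underbrace{\frac2{\lambda_1},\ \dots,\ \frac2{\lambda_1}}_{k},
\qquad\text{where }c=\langle r(w),\psi\rangle\prod_{j\ge2}\Big(1-\frac{\lambda_1}{\lambda_j}\Big).
$$
Since $|c|\asymp\epsilon$, these rates are bounded independently of $k$ and $\epsilon$.

Under the linear recursion $r\mapsto(I-\eta H)r$, the first $n-1$ steps lead to $c\psi$. The next step leads to $\pm\epsilon\psi$, and each of the last $k$ steps flips the sign. All these linearized residuals are $O(\epsilon)$, uniformly in $k$. By Taylor's formula and induction over the $n+k$ steps, the true residuals differ from them by $O_k(\epsilon^2)$. By Lemma B.1, the projection moves by $O_k(\epsilon^2)$. So the block ends at a ready point when $\epsilon$ is small.

The block has area $\sigma=\frac{\epsilon^2}{2n}(k+O(1))+O_k(\epsilon^3)$. By (3.7) and the first-order perturbation formula for a simple eigenvalue,
$$
B(\psi,\psi)=-\frac1{2n}\nabla_{\mathcal M}(1/\lambda_1).
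$$
Lemma B.1 with $\tau=0$ now shows that the projection moves by
$$
-2k\epsilon^2B(\psi,\psi)+O(\epsilon^2)+O_k(\epsilon^3)
=\sigma\Big(\nabla_{\mathcal M}(2/\lambda_1)+O(1/k)+O_k(\epsilon)\Big).
$$
Repeat the block until the area reaches $A$. Gronwall's inequality bounds the distance to $p$ by $O(1/k)+O_k(\epsilon)$, which also keeps the run in the chosen neighborhood. Let $k\to\infty$ sufficiently slowly as $\epsilon\to0$. Each block has area of order $\epsilon^2$ per step, so $T=O(\epsilon^{-2})$. ∎

We now return to the reparametrization model. On $\mathcal M$, write $E=\mathcal E(w)$, $S=\|\alpha\|^2=a^2+E$ and $\chi=(L^2-1)/S$. Since $X^\top\bar w=y/\sqrt S$,
$$
K=S^{\gamma/L}(G+\chi yy^\top),\qquad J\bar w=L\|w\|^\gamma y/\sqrt S .
$$
We have $y^\top G^{-1}y=a^2$ and $\nabla S=2L\|w\|^{2L-1}\bar w$. The Sherman–Morrison formula therefore gives
$$
\|\Pi\bar w\|^2=1-\frac{L^2a^2}{S(1+\chi a^2)}=\frac{E}{E+L^2a^2}=\frac1{L^2\Phi'(E)},
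\qquad
\|\nabla_{\mathcal M}S\|^2=\frac{4S^{1+\gamma/L}}{\Phi'(E)} .
\tag{C.1}
$$

**Proof of Theorem 3.6(a).** Let $g(\chi)$ be the smallest eigenvalue of $G+\chi yy^\top$, so that $\lambda_1=S^{\gamma/L}g(\chi)/n$. Under our assumptions, the eigenvalues of this rank-one update strictly interlace those of $G$. Hence $g(\chi)$ is simple and lies in $(g_1,g_2)$.

As a minimum of affine functions, $g$ is concave. Thus $\chi g'(\chi)\le g(\chi)-g_1$, and
$$
\frac{d\log\lambda_1}{d\log S}=\frac\gamma L-\frac{\chi g'(\chi)}{g(\chi)}\ge\frac{g_1}{g_2}-\frac1L>0 .
$$
Along the solution of $\dot p=\nabla_{\mathcal M}(2/\lambda_1)$ from $p_0$, equation (C.1) gives
$$
\frac{d}{ds}\Phi(E)=-\frac{8n}{g(\chi)}\cdot\frac{d\log\lambda_1}{d\log S}\le-\frac{8n(Lg_1-g_2)}{Lg_2^2}.
$$
The solution stays in the compact set $\{E\le E_0\}\subset\mathcal M$. It reaches $E=E_1$ at a time
$$
A\le\frac{Lg_2^2\big(\Phi(E_0)-\Phi(E_1)\big)}{8n(Lg_1-g_2)}=\frac{\gamma g_2^2}{g_1(Lg_1-g_2)}\,\mathcal A_*(E_0,E_1).
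$$
Lemma C.1 completes the proof. ∎

For Gaussian $X$, the $g_i$ are distinct almost surely. The left singular vectors are uniformly distributed, so almost surely none is orthogonal to $\alpha^*$. Equivalently, no eigenvector of $G$ is orthogonal to $y$. Together with (3.2), this justifies the statement after Theorem 3.6.

**Proof of Theorem 3.6(b).** On the range of $P^\perp$, the derivative $D\Psi$ equals
$$
\|w\|^{-\gamma/L}\Big(I-\frac\gamma LP^\perp\bar w\bar w^\top P^\perp\Big),
$$
which is invertible. So $D\Psi$ has rank $d-n$, and by Lemma A.1 its kernel is the row space of $J$.

The fields $\nabla r_i$ annihilate $\Psi$, and hence so do their Lie brackets. These brackets therefore lie in the row space of $J$, on which $\Pi$ vanishes. By (3.7), $B_p$ is symmetric. Thus $\mathcal V_\mu=\frac{1+\mu}{1-\mu}\mathcal V_0$, and the claim follows from Theorem 3.3(a). ∎

**Proof of Theorem 3.6(c).** Let $p$ solve $\dot p=-\Pi(p)p$ from $p_0$. By (C.1),
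$$
\frac d{ds}\Phi(E)=-\frac{2S}{L}\le-\frac{2a^2}{L},
$$
so $E<E_1$ at some finite time $s_*$. Take a compact neighborhood of $p([0,s_*])$ in $\mathcal M$. Let the spectrum of $H$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$ there, and set $\eta=1/\lambda_+$.

While $p_t=\Gamma(w_t)$ stays in this neighborhood, Taylor's formula gives
$$
\|r_{t+1}\|\le(1-\eta\lambda_-)\|r_t\|+O(\omega+\|r_t\|^2).
$$
Since $r_0=0$, induction gives $\|r_t\|=O(\omega)$ for small $\omega$. Hence the loss is $O(\omega^2)$, the steps are $O(\omega)$, and
$$
p_{t+1}-p_t=\Pi(p_t)(w_{t+1}-w_t)+O(\omega^2)=-\omega\,\Pi(p_t)p_t+O(\omega^2).
$$
This is an Euler scheme for $p$ with step $\omega$. By Gronwall's inequality, it stays in the neighborhood and is within $O(\omega)$ of $p(s_*)$ after $\lfloor s_*/\omega\rfloor$ steps. The continuity of $\mathcal E$ completes the proof. ∎
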